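# SAND: Variance-Aware Private Mean Estimation Without Variance Estimates or Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLAN algorithm of Aumüller, Lebeda, Nelson and Pagh estimates the mean of a distribution over $\mathbf R^d$ under $\rho$-zCDP with $\ell_2$ error $\tilde O(1+\|\sigma\|_2/\sqrt n+\|\sigma\|_1/(n\sqrt\rho))$, where $\sigma$ is the vector of coordinate-wise standard deviations. It must be given an estimate of $\sigma$, and the distribution must have exponential tails. We remove both requirements with one nearly linear time algorithm, SAND. On the distributions that PLAN covers, SAND achieves the same bound with no information about $\sigma$. For constant $\rho$ it also achieves this bound on every distribution with bounded support and uncorrelated or boundedly correlated coordinates, however heavy the tails. The size of the support enters only logarithmically. More generally, we determine the minimax error, up to logarithmic factors, for every variance profile, every level of correlation and every moment order $r\ge2$. SAND attains all these rates at once, while our lower bound holds even for algorithms that know the parameters.

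## 1 Introduction

A private mean estimator has to protect every coordinate, so its error tends to grow with the dimension even when most coordinates barely vary. Aumüller, Lebeda, Nelson and Pagh [1] showed how to avoid this. Their algorithm PLAN rescales each coordinate according to its standard deviation $\sigma_i$. With $n=\tilde\Omega(\max\{\sqrt{d/\rho},1/\rho\})$ samples, its expected $\ell_2$ error is

$$\tilde O\left(1+\frac{\|\sigma\|_2}{\sqrt n}+\frac{\|\sigma\|_1}{n\sqrt\rho}\right).\tag{1}$$

The theorem has two hypotheses. The algorithm must receive a vector $\hat\sigma$ with $\|\hat\sigma-\sigma\|_\infty<\|\sigma\|_1/d$, and the distribution must be *$\sigma$-well concentrated*, which is an exponential tail condition. The existing ways of doing without $\hat\sigma$ assume Gaussian data or bounded kurtosis [1, 7]. In general $\sigma$ cannot be estimated at all, since most of a variance may come from an event that never occurs in the sample.

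**Motivating example.** Let $\rho=1$, let $d$ be close to $n^2$, and hide a set of $k\ll n$ coordinates. With probability $1-\eta$ a record is zero. Otherwise it has independent entries $\pm\eta^{-1/2}$ on the hidden coordinates, and the vector of signs has an unknown mean of norm at most 1. The hidden coordinates have variance about 1 and are nearly uncorrelated, so (1) suggests error $\sqrt{k/n}$. For small $\eta$ the usual approaches fall short:

- Ignoring the rare records costs up to $\sqrt\eta$.
- Keeping them and adding spherical noise costs $\sqrt{dk/\eta}/n$.
- The analysis of PLAN does not apply. The tail condition fails, and median-based estimates of the variances are all zero.

We show that error $\tilde O(\sqrt{k/n})$ is achievable for every $\eta$, without knowing $\eta$, $k$ or the hidden set. Our contributions are as follows.

- We give an algorithm, *Stratified Adaptive Noise with Denoising* (SAND), that takes no distributional parameters (Section 3), and we bound its error on every dataset (Section 4).
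- We deduce (1) for well-concentrated distributions with unknown $\sigma$, and we obtain rates under moment conditions alone (Section 5).
- We prove matching lower bounds for the moment classes (Section 6).

*Scope.* Records $x^{(1)},\dots,x^{(n)}$ are drawn independently from a distribution $\mathcal D$ on $[-M,M]^d$ with mean $\mu$. Neighboring datasets differ in one record, and error is measured in $\ell_2$. We assume $0<\rho\le1$ and write

$$N=n\sqrt\rho .$$

The user chooses a precision $\zeta>0$, which plays the role of the additive 1 in (1). The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$ and $1+M/\zeta$.

*Our results.* The correlation matrix below is taken over the non-constant coordinates.

**Theorem 1.1** (simplified version). *There is a $\rho$-zCDP algorithm that is given only $M,\rho,\zeta$, uses $\tilde O(nd)$ operations, and has the following guarantee for $n=\tilde\Omega(\sqrt{d/\rho})$. Let $\mathcal D$ be any distribution on $[-M,M]^d$. Let $\sigma$ be its standard deviations and $\kappa\ge1$ the operator norm of its correlation matrix. Then the expected error is*

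$$\tilde O\left(\zeta+\frac{\min\{\kappa^{1/4}\|\sigma\|_2,\ \|\sigma\|_{4/3}\}}{\sqrt N}+\frac{\|\sigma\|_1}{N}\right).$$

*If $\mathcal D$ is $\sigma$-well concentrated, the middle term can be replaced by $\|\sigma\|_2/\sqrt n$.*

The last sentence is the theorem of [1] without $\hat\sigma$ and without the condition $n\gtrsim1/\rho$. The first bound needs no tail condition, and for constant $\kappa$ and $\rho$ it is again (1). For small $\rho$ or large $\kappa$ it is larger than (1), and this is unavoidable, as the next theorem shows.

**Definition 1.2.** Let $\sigma_1\ge\dots\ge\sigma_d\ge0$, $\kappa\ge1$ and $2\le r<\infty$. A distribution on $[-M,M]^d$ belongs to $\mathcal P(\sigma,\kappa,r)$ if, after some permutation of the coordinates, $Z=X-\mu$ satisfies

$$\|Z_i\|_{L^r}\le\sigma_i\ \text{ for all }i,\qquad \|\langle u,Z\rangle\|_{L^r}\le\Big(\kappa\sum_i\sigma_i^2u_i^2\Big)^{1/2}\ \text{ for all }u\in\mathbf R^d .$$

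For $\kappa=d$ the second condition follows from the first. Define

$$\eta_k=\min\Big\{1,\frac{k}{N\sqrt{\min\{\kappa,k\}}}\Big\},\qquad \mathcal R=\max_{1\le k\le d}\frac{k\sigma_k}{N}\,\eta_k^{-1/r}.\tag{2}$$

**Theorem 1.3.** *For $n=\tilde\Omega(\sqrt{d/\rho})$, the same algorithm has expected error $\tilde O(\zeta+\|\sigma\|_2/\sqrt n+\mathcal R)$ on every class $\mathcal P(\sigma,\kappa,r)$. Conversely, if $N\ge\sqrt d$ and $M\ge\sigma_1\sqrt N$, then every $\rho$-zCDP algorithm has expected error*

$$\Omega\left(\frac1{\sqrt r}\Big(\frac{\|\sigma\|_2}{\sqrt{n(1+\ln d)}}+\mathcal R\Big)\right)$$

*on some distribution in $\mathcal P(\sigma,\kappa,r)$.*

Up to logarithmic factors, $\mathcal R$ takes the following values at the two extremes of $\kappa$.

| | $\kappa=1$ | $\kappa=d$ |
|---|---|---|
| $r=2$ | $\lVert\sigma\rVert_2/\sqrt N+\lVert\sigma\rVert_1/N$ | $\lVert\sigma\rVert_{4/3}/\sqrt N$ |
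| general $r$ | $\lVert\sigma\rVert_{r/(r-1)}/N^{1-1/r}+\lVert\sigma\rVert_1/N$ | $\lVert\sigma\rVert_{2r/(2r-1)}/N^{1-1/r}$ |

For a known, flat profile $\sigma$, these two columns are the rates of [16] and [15]. For a known, general profile, one could group the coordinates by scale and treat each group separately. The main point of Theorem 1.3 is that knowing nothing costs only logarithmic factors, even though $\sigma$ cannot be learned.

## 2 Preliminaries

The algorithm first multiplies the data by $\sqrt d/\zeta$ and rounds to integers in $[-M_0,M_0]$, where $M_0=\lceil M\sqrt d/\zeta\rceil$. It undoes the scaling at the end. Until Section 4.4 we work with these integer data.

### 2.1 Differential privacy

A mechanism is *$\rho$-zCDP* [4] if, for all $\alpha>1$, its output distributions on neighboring datasets have Rényi divergence of order $\alpha$ at most $\rho\alpha$. We use three facts from [4]:

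- Adding $\mathcal N(0,\frac{\Delta^2}{2\varrho}I)$ to a query of $\ell_2$ sensitivity $\Delta$ is $\varrho$-zCDP.
- The parameters add under adaptive composition.
- A $\varrho$-zCDP mechanism is $g^2\varrho$-zCDP for groups of $g$ records.

Let $L\ge3$ be the least integer with $2^L\ge4(n+dM_0)$ and $20L^3de^{-L}\le1/M_0$, so that $L=O(\log(2ndM_0))$. Put

$$\varrho=\frac{\rho}{10L^3},\qquad \lambda=\sqrt{L/\varrho}=\frac{\sqrt{10}\,L^2}{\sqrt\rho},\qquad m_*=\lceil16L^2\lambda\rceil .$$

We write $\mathsf{Noisy}(f;\Delta)$ for $f+\mathcal N(0,\frac{\Delta^2}{2\varrho}I)$. The algorithm makes at most $10L^3$ such calls, each of dimension at most $d$.

The *good event* is that every call errs by at most $\lambda\Delta$ in every coordinate. It fails with probability at most $20L^3de^{-L}\le1/M_0$. For utility we assume

$$n\ge20L^2\lambda\sqrt d=\Theta\big(L^4\sqrt{d/\rho}\big).\tag{3}$$

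### 2.2 Norms and truncation

We write $\|\cdot\|$ for the $\ell_2$ norm. The vector $\mathrm{top}_k(v)$ keeps the $k$ entries of $v$ that are largest in absolute value, or all of them if $k\ge d$. Its norm $\|v\|_{(k)}=\|\mathrm{top}_k(v)\|$ satisfies the triangle inequality in $v$.

The map $\Pi_k$ sets the first $k$ coordinates to zero. It appears only in the analysis, where the coordinates may be ordered in any way. The next lemma is a standard fact about hard thresholding (compare [2]).

**Lemma 2.1.** *For $S,e\in\mathbf R^d$, $1\le k\le d$ and $k\le k'\le2k$,*

$$\|\mathrm{top}_{k'}(S+e)-S\|\le2\|\Pi_kS\|+3\|e\|_{(2k)} .$$

*Proof.* Let $\hat S=S+e$, and let $I$ be the set of coordinates kept. The left side is at most $\|e_I\|+\|\Pi_kS\|+\|S_{[k]\setminus I}\|$. Since $|I\setminus[k]|\ge|[k]\setminus I|$, the choice of $I$ gives $\|\hat S_{[k]\setminus I}\|\le\|\hat S_{I\setminus[k]}\|$. Hence $\|S_{[k]\setminus I}\|\le\|\Pi_kS\|+2\|e\|_{(2k)}$. ∎

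### 2.3 Private median estimation

As in [1, 12], we start from a noisy binary search, run on all coordinates in parallel. Each coordinate keeps an integer interval, initially $[-M_0,M_0]$.

In each of $L$ steps we count, for every coordinate, the entries that are at most the midpoint of its interval (rounded down). We release the $d$ counts with sensitivity $\sqrt d$. A coordinate keeps the lower half if its noisy count is at least $n/2$, and the upper half otherwise. An interval that is already a single point stays fixed. Call the result $\tilde\mu$.

**Lemma 2.2.** *On the good event, for each $i$, at least $n/4$ records have $x_i^{(j)}\le\tilde\mu_i$ and at least $n/4$ have $x_i^{(j)}\ge\tilde\mu_i$.*

*Proof.* Each count errs by at most $\lambda\sqrt d\le n/4$. So every step preserves the property that at least $n/4$ entries are at most the right endpoint and at least $n/4$ entries are at least the left endpoint. After $L$ steps the endpoints coincide. ∎

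## 3 Algorithm

### 3.1 SAND overview

SAND does not look for one scaling that suits all records. Its subroutine BULK receives at most $m$ records, sets aside at most $m/2$ of them, and estimates the sum of the rest with noise fitted to those records. Repeating this on the records set aside divides the data into strata of geometrically decreasing size.

Later strata may contain very large records, so their estimates are very noisy. However, when correlations are limited, a small set of records cannot move the mean far in many coordinates at once. The sum of a small stratum is then close to a sparse vector, and truncating its estimate removes most of the noise.

The right truncation level depends on the unknown distribution. We therefore keep all dyadic truncations. They span a subspace of polylogarithmic dimension, and inside that subspace the mean is cheap to estimate.

The sparsity argument needs a better center than the coordinate-wise median, and one preliminary call to BULK provides it.

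> **Algorithm 1: SAND**
>
> 1. Compute $\tilde\mu$ as in Section 2.3.
> 2. Let $(G,\hat S)=\mathrm{BULK}(x-\tilde\mu,[n],n)$ and $\hat g=\max\{n/4,\mathsf{Noisy}(|G|;1)\}$. Let $c$ be $\tilde\mu+\hat S/\hat g$, clamped to $[-M_0,M_0]^d$ and rounded to integers.
> 3. Set $R_0=[n]$. For $t=0,1,\dots$, as long as $m_t=\lfloor n/2^t\rfloor>m_*$, let $(G_t,\hat S_t)=\mathrm{BULK}(x-c,R_t,m_t)$ and $R_{t+1}=R_t\setminus G_t$.
> 4. Let $U$ be the span of the vectors $\mathrm{top}_{2^\ell}(\hat S_t)$, over all $t$ and $0\le\ell<L$.
> 5. For each $u$ in an orthonormal basis of $U$, let $\hat w_u=\mathrm{SCALAR}\big((\langle u,x^{(j)}-c\rangle)_{j\le n}\big)$.
> 6. Return $\hat\mu=c+\frac1n\sum_u\hat w_uu$, clamped to $[-M_0,M_0]^d$.

The sets $G$, $G_t$ and $R_t$ are internal and are never released. There are at most $L$ rounds, so $\dim U\le L^2$.

### 3.2 SAND building blocks

BULK receives integer vectors $y^{(j)}$ whose entries have absolute value below $2^L$. It expands their positive and negative parts in binary:

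$$y_i^{(j)}=\sum_{\ell=0}^{L-1}2^\ell\big(A^{\ell,+}_{ji}-A^{\ell,-}_{ji}\big).$$

We call the $2L$ binary matrices $A^{\ell,\pm}$ *layers*. In each layer, BULK sorts the columns into classes by their number of ones, starting with the fullest. Once a full column has been classified, it stops counting toward the sensitivity, so sparser columns can be examined with less noise.

> **Algorithm 2: BULK$(y,R,m)$**
>
> Set $G=R$ and $q=m/(16L^2)$. For each layer, set $J=[d]$ and do the following for $\tau=2^{L-1},2^{L-2},\dots,1$.
>
> 1. Let $D$ be the rows of $G$ with more than $\tau^2/(8\lambda^2)$ ones in $J$. If $\mathsf{Noisy}(|D|;1)>2q$, *stop* this layer. Otherwise remove $D$ from $G$.
> 2. Release the number of ones of each column of $J$ among the rows of $G$, with sensitivity $\tau/(2\lambda)$. Move the columns whose noisy count is at least $\tau$ from $J$ to a new class $K_\tau$.
> 3. Remove from $G$ the rows with more than $\beta_\tau=3\tau|K_\tau|/q$ ones in $K_\tau$.
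>
> When all layers are done, release for each layer and class the column counts of $K_\tau$ among the rows of the final $G$, with sensitivity $\sqrt{2\beta_\tau}$. Unclassified columns get the estimate 0. Combine the layers with weights $\pm2^\ell$ into $\hat S$, and return $(G,\hat S)$.

SCALAR is a clipped sum with a privately chosen threshold, in the manner of [8, 10, 12]. On input $w_1,\dots,w_n$ it computes $\mathsf{Noisy}(\#\{j:|w_j|>C/2\};1)$ for each $C=2,4,\dots,2^L$. It takes the largest $C$ whose noisy count exceeds $2\lambda$, or $C=1$ if there is none. It then returns the sum of the values clipped to $[-C,C]$, released with sensitivity $2C$.

## 4 Analysis

In this section the dataset is arbitrary, and $\bar x$ denotes its mean. Fix any $\mu\in\mathbf R^d$ and any ordering of the coordinates, and put $z^{(j)}=x^{(j)}-\mu$. For $0\le k\le d$ and $1\le m\le n$ define

$$T_k(m)=\max_{|R|\le m}\Big(\frac1m\sum_{j\in R}\|\Pi_kz^{(j)}\|^2\Big)^{1/2},\qquad W_k(m)=\max_{|R|\le m}\Big\|\sum_{j\in R}\Pi_kz^{(j)}\Big\|,$$

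$$Q_k(m)=\Big(\frac1\rho\sum_{l=0}^{k-1}T_l(m)^2\Big)^{1/2},\qquad \Phi(m)=\min_{0\le k\le d}\big(Q_k(m)+W_k(m)\big).$$

For a stratum of $m$ records, $Q_k(m)$ is the cost in noise of estimating $k$ coordinates. The quantity $W_k(m)$ is the cost in bias of ignoring the other coordinates, and it takes cancellation between records into account.

We will use three simple facts:

$$T_k(n)\le T_k(m),\qquad \frac mnW_k(n)\le2W_k(m),\qquad W_0(m)\le\max\{1,m\sqrt\rho\}\,\Phi(m).\tag{4}$$

The first holds because the average of the $m$ largest terms is at least the average of all terms. For the second, split a set into $\lceil n/m\rceil$ parts of size at most $m$. The third is immediate if $k=0$ attains $\Phi(m)$. Otherwise it follows from $W_0(m)\le mT_0(m)\le m\sqrt\rho\,Q_k(m)$.

### Analysis outline

*Privacy.* Condition on all earlier noisy answers. Whether record $j$ belongs to $G$, $D$ or $R_t$ then depends on record $j$ alone. So replacing one record changes one summand in each query.

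Two binary vectors with at most $s$ ones each are at distance at most $\sqrt{2s}$. Hence the sensitivities stated in BULK are valid on every input, and so are the others.

The number of calls is at most $L+1+6L^2(L+1)+L^2(L+1)\le10L^3$. By composition, SAND is $\rho$-zCDP. Each call takes $O(nd)$ operations, and line 4 together with the basis of $U$ takes $\tilde O(d)$.

*Utility.* We condition on the good event, assume (3), and write $\Lambda=L^2\lambda\sqrt\rho=O(L^4)$. There are three parts:

1. BULK keeps most records, and its $k$ largest errors are controlled by the energy outside the first few coordinates.
2. The center $c$ is close to the mean of at least half of the records.
3. The subspace $U$ passes close to $\sum_j(x^{(j)}-c)$, and SCALAR recovers the projection onto it.

### 4.1 Part 1: Bounding the error of BULK

**Lemma 4.1.** *Let $|R|\le m$ and $m_*\le m\le n$, and put $t_l=(\frac1m\sum_{j\in R}\|\Pi_ly^{(j)}\|^2)^{1/2}$. Then $|R\setminus G|\le m/2$. Moreover, for every $1\le k\le d$, the error $e=\hat S-\sum_{j\in G}y^{(j)}$ satisfies*

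$$\|e\|_{(2k)}\le192\,L^2\lambda\Big(\sum_{l<k}t_l^2\Big)^{1/2}.$$

*Proof.* Note that $q\ge\lambda$. Fix a layer.

*An invariant.* The counts in step 2 err by at most $\tau/2$. So a column placed in $K_\tau$ has at least $\tau/2$ ones in $R$, and a column left in $J$ has fewer than $3\tau/2$ ones in $G$. Since $n\le2^{L-1}$ and $G$ only shrinks, we obtain:

> At the start of iteration $\tau$, every column of $J$ has at most $3\tau$ ones in $G$.

*Rows removed.* Step 1 removes at most $2q+\lambda\le3q$ rows. By the invariant, step 3 removes at most $q$ rows. Over all $2L^2$ iterations of all layers, at most $8L^2q=m/2$ rows are removed.

*Error in one layer.* Fix $0\le l\le d$. Let $a$ be the number of ones in the rows of $R$ outside the first $l$ columns, and let $v=\lambda\sqrt{a/q}$. We claim that at most $4l$ columns of the layer have error greater than $12v$.

Consider first the classified columns. Those in $K_\tau$ have error at most $\lambda\sqrt{6\tau|K_\tau|/q}$. If at least half of $K_\tau$ lies outside $[l]$, then $a\ge\tau|K_\tau|/4$, and this error is at most $\sqrt{24}\,v$. Each of the other classes has more than half of its columns in $[l]$. The classes are disjoint, so these others contain at most $2l$ columns in total.

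Now consider the unclassified columns, whose error is their number of ones in the final $G$. If the layer never stops, this number is zero, because step 1 with $\tau=1$ removes every row that has a one in $J$.

Suppose instead that the layer stops at $\tau$. If $\tau\le4v$, the invariant bounds all these errors by $12v$. So assume $\tau>4v$. Stopping implies $|D|>2q-\lambda\ge q$. Counting the ones in $G\times J$ at that moment gives

$$\frac{q\tau^2}{8\lambda^2}<a+3\tau l .$$

Since $a=qv^2/\lambda^2<q\tau^2/(16\lambda^2)$, it follows that

$$l>\frac{q\tau}{48\lambda^2}>\frac{qv}{12\lambda^2}.$$

If $v>0$, the number of columns outside $[l]$ with more than $12v$ ones in $R$ is at most $a/(12v)=qv/(12\lambda^2)<l$. If $v=0$, there are none. So at most $2l$ unclassified columns have error above $12v$, and the claim follows.

*Summing the layers.* A layer of weight $2^\ell$ has $4^\ell a\le mt_l^2$, so $2^\ell\cdot12v\le48L\lambda t_l$. Sort the weighted errors of this layer by decreasing absolute value. By the claim, those in positions $4l+1,\dots,4l+4$ are at most $48L\lambda t_l$. The $4k$ largest therefore have norm at most $96L\lambda(\sum_{l<k}t_l^2)^{1/2}$. The triangle inequality over the $2L$ layers completes the proof. ∎

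### 4.2 Part 2: Bounding the center

**Lemma 4.2.** *There is a number $\epsilon=O(\Lambda Q_d(n)/n+\sqrt d)$ such that, for all $k$, all $1\le m\le n$ and all $|R|\le m$,*

$$\Big(\frac1m\sum_{j\in R}\|\Pi_k(x^{(j)}-c)\|^2\Big)^{1/2}\le3T_k(m)+\epsilon,\qquad \Big\|\sum_{j\in R}\Pi_k(x^{(j)}-c)\Big\|\le5W_k(m)+m\epsilon .$$

*Proof.* Let $s_i^2=\frac1n\sum_j(z_i^{(j)})^2$, so that $T_l(n)=\|\Pi_ls\|$. By Lemma 2.2, at least $n/4$ records have $|z_i^{(j)}|\ge|\tilde\mu_i-\mu_i|$. Hence $|\tilde\mu_i-\mu_i|\le2s_i$.

The call to BULK in line 2 therefore has $t_l\le3T_l(n)$. Lemma 4.1 with $k=d$ shows that $g=|G|\ge n/2$ and that the error $e$ of this call has $\|e\|=O(\Lambda Q_d(n))$.

Let $\bar x_G$ be the mean of the records in $G$. The Cauchy–Schwarz inequality and (4) give

$$\|\Pi_k(\bar x_G-\mu)\|\le\sqrt2\,T_k(n)\le\sqrt2\,T_k(m),\qquad m\|\Pi_k(\bar x_G-\mu)\|\le\frac mgW_k(n)\le4W_k(m).\tag{5}$$

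In particular, $\|\bar x_G-\tilde\mu\|\le4T_0(n)\le4\sqrt\rho\,Q_d(n)$. We also have $\hat g\ge n/4$ and $|\hat g-g|\le\lambda$. So the vector

$$\tilde\mu+\frac{\hat S}{\hat g}-\bar x_G=\frac e{\hat g}+\frac{g-\hat g}{\hat g}\,(\bar x_G-\tilde\mu)$$

has norm $O(\Lambda Q_d(n)/n)$. Clamping does not increase the distance to $\bar x_G$, and rounding adds at most $\sqrt d$.

Take $\epsilon=\|c-\bar x_G\|$. Both claims now follow from (5) and the identity $x^{(j)}-c=z^{(j)}-(\bar x_G-\mu)-(c-\bar x_G)$. ∎

### 4.3 Part 3: Bounding truncation and projection

Let $\mathcal S$ consist of $m_*$ and the values $m_t$ used in line 3. This set does not depend on the data, and $|\mathcal S|\le L+1$.

**Lemma 4.3.** *On the good event,*

$$\|\hat\mu-\bar x\|=O\Big(L\sqrt d+\frac{L^5}{n}\Big(Q_d(n)+\sum_{m\in\mathcal S}\Phi(m)\Big)\Big).$$

*Proof.* Put

$$S=\sum_{j=1}^n(x^{(j)}-c),\qquad S_t=\sum_{j\in G_t}(x^{(j)}-c),\qquad \omega=\max_{|R|\le m_*}\Big\|\sum_{j\in R}(x^{(j)}-c)\Big\|.$$

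Lemma 4.2 and (4) give $\omega=O(\Lambda\Phi(m_*)+n\epsilon)$.

By Lemma 4.1 and induction, $|R_t|\le m_t$. So at most $m_*$ records remain after the last round, and $\|S-\sum_tS_t\|\le\omega$.

*Distance to $U$.* Fix $t$, and let $k$ attain $\Phi(m_t)$. If $k=0$, then $\|S_t\|\le5\Phi(m_t)+n\epsilon$. Otherwise let $k'$ be the power of two in $[k,2k)$. Lemmas 2.1, 4.1 and 4.2 give

$$\|\mathrm{top}_{k'}(\hat S_t)-S_t\|\le2\big(5W_k(m_t)+n\epsilon\big)+576L^2\lambda\big(3\sqrt\rho\,Q_k(m_t)+\sqrt d\,\epsilon\big).$$

By (3), $L^2\lambda\sqrt d\le n$. So in both cases $\mathrm{dist}(S_t,U)=O(\Lambda\Phi(m_t)+n\epsilon)$. Summing over $t$,

$$\mathrm{dist}(S,U)=O\Big(\Lambda\sum_{m\in\mathcal S}\Phi(m)+Ln\epsilon\Big).$$

*Error inside $U$.* Fix a basis vector $u$ and let $w_j=\langle u,x^{(j)}-c\rangle$. Then $|w_j|\le2^L$, and any sum of at most $m_*$ of the $w_j$ has absolute value at most $\omega$.

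At most $3\lambda\le m_*$ values satisfy $|w_j|>C$, because either $C=2^L$ or the test at $2C$ failed. The total amounts clipped from the positive and from the negative values both lie in $[0,\omega]$. So the bias is at most $\omega$.

If $C\ge2$, more than $\lambda$ values satisfy $|w_j|>C/2$. Take $\lceil\lambda\rceil$ of them. At least half of these share a sign, so $\lambda C/4\le\omega$. Hence the noise is at most $2C\lambda\le8\omega$ if $C\ge2$, and at most $2\lambda$ if $C=1$.

Thus $|\hat w_u-\langle u,S\rangle|\le9\omega+2\lambda$. Since $\dim U\le L^2$ and the final clamping cannot increase the error,

$$n\|\hat\mu-\bar x\|\le\mathrm{dist}(S,U)+L(9\omega+2\lambda).$$

Substituting the bounds on $\omega$ and $\epsilon$, and using $\lambda\le n$, proves the lemma. ∎

### 4.4 The guarantee on every dataset

We now return to the original units.

**Theorem 4.4.** *SAND is $\rho$-zCDP. Assume (3). For every dataset in $[-M,M]^d$, every $\mu\in\mathbf R^d$ and every ordering of the coordinates,*

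$$\mathbf E\|\hat\mu-\bar x\|=O\Big(L^6\zeta+\frac{L^5}{n}\Big(Q_d(n)+\sum_{m\in\mathcal S}\Phi(m)\Big)\Big).$$

*Proof.* Work first in the scaled units. Outside the good event the error is at most $2M_0\sqrt d$, which contributes at most $2\sqrt d$ to the expectation.

The initial rounding moves each record by at most $\sqrt d$. It therefore changes $\bar x$ and each $T_k(m)$ by at most $\sqrt d$. It changes each $W_k(m)$ by at most $n\sqrt d$, and each $Q_k(m)$ by at most $d/\sqrt\rho\le n\sqrt d$. Apply Lemma 4.3 and multiply by $\zeta/\sqrt d$. ∎

## 5 Error bounds for classes of distributions

From now on $\mu$ is the mean of $\mathcal D$, the coordinates are ordered so that $\sigma_1\ge\dots\ge\sigma_d$, and $H=1+\ln d$. In both settings below, the sampling error satisfies $\mathbf E\|\bar x-\mu\|\le\|\sigma\|_2/\sqrt n$.

### 5.1 Well-concentrated data

Taking $\hat\sigma=\sigma$ in the definition of [1] shows that a $\sigma$-well concentrated distribution satisfies

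$$\Pr\Big[\sum_i(X_i-\mu_i)^2/\sigma_i>t\|\sigma\|_1\Big]\le e^{-\Omega(t)}\qquad\text{for }t>\ln d,\tag{6}$$

where constant coordinates are omitted. We use nothing else from that definition.

**Corollary 5.1.** *Under (3) and (6), the expected error of SAND is at most $\|\sigma\|_2/\sqrt n+\tilde O(\zeta+\|\sigma\|_1/N)$.*

*Proof.* Let $t^*$ be the least number such that $\sum_i(z_i^{(j)})^2/\sigma_i\le t^*\|\sigma\|_1$ for all $j$. By (6) and a union bound, $\mathbf Et^*=O(\log(2nd))$.

Every record has $\|\Pi_lz^{(j)}\|^2\le\sigma_{l+1}t^*\|\sigma\|_1$. Summing over $l$ gives $Q_d(m)\le\sqrt{t^*/\rho}\,\|\sigma\|_1$ for every $m$. Since $W_d(m)=0$, we have $\Phi(m)\le Q_d(m)$. Apply Theorem 4.4. ∎

The corollary extends to $\rho>1$, with an extra polylogarithmic dependence on $\rho$. Repeat each record $g=\lceil\sqrt\rho\rceil$ times and run SAND with parameter $\rho/g^2$. This is $\rho$-zCDP by group privacy, and it changes neither $N$ nor $t^*$.

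### 5.2 Heavy-tailed data

**Lemma 5.2.** *Let $\mathcal D\in\mathcal P(\sigma,\kappa,r)$, let $\eta=m/n$, and let $b_k=\sup_{\|u\|\le1}\|\langle u,\Pi_kZ\rangle\|_{L^r}$. Then*

$$\mathbf E\,Q_k(m)^2\le\frac{\eta^{-2/r}}{\rho}\sum_{i=1}^d\min\{i,k\}\,\sigma_i^2,\qquad \mathbf E\,W_k(m)\le2n\eta^{1-1/r}b_k+2\sqrt n\,\|\sigma\|_2 .$$

*Proof.* By the power mean inequality, $T_l(m)^2\le(\frac1m\sum_{j=1}^n\|\Pi_lz^{(j)}\|^r)^{2/r}$. Jensen's inequality, followed by Minkowski's inequality in $L^{r/2}$, gives

$$\mathbf E\,T_l(m)^2\le\eta^{-2/r}\big(\mathbf E\|\Pi_lZ\|^r\big)^{2/r}\le\eta^{-2/r}\sum_{i>l}\sigma_i^2 .$$

Summing over $l<k$ proves the first bound.

For the second, assume $b_k>0$, since otherwise $W_k(m)=0$ almost surely. Put $w=b_k\eta^{-1/r}$ and $\phi(s)=\max\{s-w,0\}$. Then

$$W_k(m)\le mw+\sup_{\|u\|\le1}\sum_{j=1}^n\phi\big(\langle u,\Pi_kz^{(j)}\rangle\big).$$

Each summand has expectation at most $b_k^r/w^{r-1}$. By Lemma A.1,

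$$\mathbf EW_k(m)\le mw+\frac{nb_k^r}{w^{r-1}}+2\sqrt n\,\|\sigma\|_2 .$$

The first two terms both equal $n\eta^{1-1/r}b_k$. ∎

**Proof of the upper bound in Theorem 1.3.** By (2), $\eta_i$ is nondecreasing in $i$, the ratio $\eta_i/i$ is nonincreasing, and

$$\sigma_i\le\mathcal RN\eta_i^{1/r}/i.\tag{7}$$

Fix $m$ and let $\eta=m/n$. Let $k$ be the largest index with $\eta_k\le\eta$, or $k=0$ if there is none.

*Noise.* If $k=0$, then $Q_k(m)=0$. Otherwise $(\eta_i/\eta)^{2/r}$ is at most 1 for $i\le k$, and at most $(i/k)^{2/r}\le i/k$ for $i>k$. Lemma 5.2 and (7) give

$$\mathbf E\,Q_k(m)^2\le n^2\mathcal R^2\sum_i\frac{\min\{i,k\}}{i^2}\Big(\frac{\eta_i}{\eta}\Big)^{2/r}\le n^2\mathcal R^2\sum_i\frac1i\le n^2\mathcal R^2H .$$

For $m=n$ we have $k=d$, so this also bounds $Q_d(n)$.

*Bias.* For $i>k$ we have $\eta<\eta_i$, so (7) gives

$$\eta^{1-1/r}\sigma_i\le\frac{\mathcal RN\eta_i}{i}\le\frac{\mathcal R}{\sqrt{\min\{\kappa,i\}}}.$$

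Let $\|u\|\le1$, and split $\eta^{1-1/r}\langle u,\Pi_kZ\rangle$ into two parts.

- The coordinates $k<i\le\kappa$ contribute at most $\mathcal R\sum_i|u_i|/\sqrt i\le\mathcal R\sqrt H$ in $L^r$, by the first condition of Definition 1.2.
- The coordinates $i>\max\{k,\kappa\}$ contribute at most $\mathcal R$, by the second condition.

Hence $\eta^{1-1/r}b_k\le2\mathcal R\sqrt H$.

Together these give $\mathbf E\,\Phi(m)\le5n\mathcal R\sqrt H+2\sqrt n\|\sigma\|_2$ for every $m$. Theorem 4.4 completes the proof. ∎

**Proof of Theorem 1.1.** A distribution with standard deviations $\sigma$ and correlation norm $\kappa$ lies in $\mathcal P(\sigma,\kappa,2)$. For $r=2$,

$$\mathcal R=\max_k\max\Big\{\frac{k\sigma_k}N,\ \frac{\sigma_k\sqrt k\,\min\{\kappa,k\}^{1/4}}{\sqrt N}\Big\}.$$

Now use $k^{1/p}\sigma_k\le\|\sigma\|_p$ for $p=1,\frac43,2$. The sampling error is absorbed by the middle term of the theorem because $N\le n$. The statement about well-concentrated distributions is Corollary 5.1. ∎

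The table in Section 1 follows in the same way, using also $\|\sigma\|_p\le H^{1/p}\max_kk^{1/p}\sigma_k$.

## 6 Lower bound

We prove the second half of Theorem 1.3. The argument is the fingerprinting method [5, 14] in its score form [6], applied to a distribution that is nonzero only rarely [16].

**The hard distributions.** Fix $k$ with $\sigma_k>0$. Let $\eta\in[1/N,1]$ and $0<\gamma\le1/2$ be such that $\eta=1$ or $\gamma\sqrt k\le\sqrt\kappa$.

For $\theta\in[-\gamma,\gamma]^k$, let $\xi\in\{\pm1\}^k$ have independent entries with mean $\theta$, and let $B$ be an independent Bernoulli$(\eta)$ variable. Put $X=hB\xi$ on the first $k$ coordinates and $X=0$ elsewhere, where

$$h=c_0\,\sigma_k\,\eta^{-1/r}/\sqrt r$$

for a small absolute constant $c_0$. Then $h\le\sigma_1\sqrt N\le M$, the mean is $h\eta\theta$, and

$$Z=hB(\xi-\theta)+h(B-\eta)\theta .$$

We have $\|B\|_{L^r}=\eta^{1/r}$ and $\|B-\eta\|_{L^r}\le2\eta^{1/r}$. The second term of $Z$ vanishes if $\eta=1$, and otherwise $\|\theta\|\le\sqrt\kappa$. With Lemma A.2 we obtain, for $i\le k$ and $u\in\mathbf R^k$,

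$$\|Z_i\|_{L^r}\le4h\eta^{1/r},\qquad\|\langle u,Z\rangle\|_{L^r}\le h\eta^{1/r}\big(C_0\sqrt r+2\sqrt\kappa\big)\|u\| .$$

So all these distributions lie in $\mathcal P(\sigma,\kappa,r)$ when $c_0$ is small enough.

**An identity.** Draw the $\theta_i$ independently from the density $p(s)=\gamma^{-1}\cos^2(\pi s/(2\gamma))$ on $[-\gamma,\gamma]$. This density vanishes at both endpoints and has Fisher information $\pi^2/\gamma^2$.

Given a $\rho$-zCDP algorithm, divide the first $k$ coordinates of its output by $h\eta$ and clamp them to $[-\gamma,\gamma]$. Call the result $\hat\theta$. The error of the algorithm is at least $h\eta\|\hat\theta-\theta\|$, and $\|\hat\theta-\theta\|\le2\gamma\sqrt k$ always.

The score of record $j$ with respect to $\theta$ is $B_j\chi_j$, where $\chi_{ji}=(\xi_{ji}-\theta_i)/(1-\theta_i^2)$. Given $\theta$, the $\chi_{ji}$ are independent, with mean zero and variance at most $4/3$. Differentiate $\mathbf E[\hat\theta_i\mid\theta]-\theta_i$ in $\theta_i$, integrate by parts against $p$, and sum over $i$. This gives

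$$k=\underbrace{\sum_{j=1}^n\mathbf E\big[B_j\langle\hat\theta-\theta,\chi_j\rangle\big]}_{F}+\mathbf E\sum_{i=1}^k(\hat\theta_i-\theta_i)\frac{p'(\theta_i)}{p(\theta_i)} .$$

By Cauchy–Schwarz, the last term is at most $\frac{\pi\sqrt k}{\gamma}(\mathbf E\|\hat\theta-\theta\|^2)^{1/2}$. So if $F\le k/2$, then $\mathbf E\|\hat\theta-\theta\|^2\ge\gamma^2k/(4\pi^2)$. Since $\|\hat\theta-\theta\|\le2\gamma\sqrt k$, the expected error of the algorithm is then at least

$$\frac{h\eta\gamma\sqrt k}{8\pi^2}\tag{8}$$

for some $\theta$. We now ensure $F\le k/2$ in two ways.

**The privacy term.** Condition on $\theta$, on $B_j=1$ and on the other records. Let $P$ be the joint law of $(\xi_j,\hat\theta)$. Let $P'$ be their joint law when the algorithm is run with record $j$ replaced by zero. By zCDP, $D_2(P\|P')\le2\rho$.

Under $P'$ the output is independent of $\xi_j$. So $\langle\hat\theta-\theta,\chi_j\rangle$ has mean zero and second moment at most $\frac{16}3\gamma^2k$. By Lemma A.3 and $e^{2\rho}-1\le6.4\rho$, its mean under $P$ is at most $6\gamma\sqrt{k\rho}$. Therefore

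$$F\le6N\eta\gamma\sqrt k .$$

Choose $\eta=\eta_k$ and $\gamma=\sqrt k/(12N\eta_k)$, so that $F\le k/2$. This choice is admissible:

- We have $\eta_k\ge1/N$.
- If $\eta_k<1$, then $\gamma=\frac1{12}\sqrt{\min\{\kappa,k\}/k}$.
- If $\eta_k=1$, then $\gamma\le\frac1{12}$ because $N\ge\sqrt d$.

The bound (8) becomes $\Omega(r^{-1/2}k\sigma_k\eta_k^{-1/r}/N)$. Maximizing over $k$ gives $\Omega(\mathcal R/\sqrt r)$.

**The sampling term.** Choose $\eta=1$ and $\gamma=1/(5\sqrt n)$. By Cauchy–Schwarz, $F\le2\gamma\sqrt k\cdot\sqrt{4nk/3}\le k/2$. So (8) is $\Omega(\sigma_k\sqrt{k/(rn)})$. Finally, $\max_k\sigma_k\sqrt k\ge\|\sigma\|_2/\sqrt H$. This completes the proof of Theorem 1.3. ∎

**Remark 6.1** (cancellation is needed). Let $r=2$, let $\sigma$ be the indicator of $k\le N$ coordinates, and take $\kappa=k$. The hard distributions force error $\Omega(k^{3/4}/\sqrt N)$, and the law of $(|X_1|,\dots,|X_d|)$ is the same for all of them. At $\theta=0$ the coordinates are uncorrelated, and SAND has error $\tilde O(\zeta+\sqrt{k/N})$. So any error guarantee that depends only on the absolute values of the entries is weaker than Theorem 1.1 on this distribution, by a factor $k^{1/4}$ up to logarithms.

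## 7 Related Work

*Statistical private mean estimation.* The closest work is PLAN [1], which introduced the bound (1). Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy [7] obtain the analogous bound under approximate differential privacy for subgaussian data with known covariance. They need no $\sqrt d$ requirement on the sample size, and they prove that the $\|\sigma\|_1$ term is nearly optimal. For Gaussians with unknown covariance they privately select the coordinates of largest variance, and the classification in BULK is related to that idea.

Gaucher, Linder, Smith, Ullman and Zakynthinou [11] show that an unknown covariance can cost polynomial factors. Their bound for diagonal covariance concerns $n\log n\lesssim\sqrt d$, which lies outside our regime. As noted in [7], zCDP itself forces a dimension-dependent sample size.

For heavy tails with a known common scale, Kamath, Singhal and Ullman [16] treat moment bounds in all directions, and Kamath, Liu and Zhang [15] treat coordinate-wise moment bounds.

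*Adapting to the data.* Huang, Liang and Yi [12] adapt to the diameter of the dataset with spherical noise. We use their median search. In one dimension, Dong and Yi [10] and Dick, Kulesza, Sun and Suresh [8] adapt to unknown scale and unknown moments, and SCALAR is a simple estimator of that kind. We know of no earlier estimator that adapts to an unknown variance profile under second moments alone.

*Clipping and denoising.* Joseph and Kulesza [13] choose a single $\ell_2$ clipping bound by measuring how well the clipped vectors align, and so they also exploit cancellation. Dong, Luo, Fanti, Shi and Yi [9] split the data by magnitude and discard parts that lie below the noise.

Several other ingredients are borrowed. Dropping records by a rule that depends only on the record and on past outputs is familiar from [17]. Using sparsity or convex constraints to remove privacy noise goes back at least to the projection mechanism [20]. The quantity $W_k(m)$ is a form of resilience [21], and Lemma 5.2 bounds it by an argument like the one used for trimmed means in [18]. Lines 4–6 of SAND are a private form of linear aggregation [19].

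## 8 Conclusion and future work

The error bound of PLAN does not require variance estimates. For constant $\rho$ and bounded correlation it does not require concentration either. For other privacy levels, correlations and moment orders, (2) gives the optimal rate up to logarithmic factors, and one algorithm attains it throughout.

*Future work.*

- Our logarithmic factors are large, up to $L^7$ in the error and $L^4$ in the sample size, and we have not run experiments. A practical version would need a leaner analysis.
- We treat only $\ell_2$ error, whereas [1] also covers $\ell_p$ error for well-concentrated data.
- Like PLAN, SAND works in the standard basis. We leave open the heavy-tailed rate under zCDP for a covariance with a given spectrum and unknown eigenvectors.

## A Probabilistic tools

**Lemma A.1** (symmetrization and contraction [3, Chapter 11]). *Let $Y_1,\dots,Y_n$ be independent copies of a bounded random vector $Y$. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and let $\varepsilon_j$ be independent uniform signs. Then*

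$$\mathbf E\sup_{\|u\|\le1}\sum_j\big(\phi(\langle u,Y_j\rangle)-\mathbf E\,\phi(\langle u,Y\rangle)\big)\le2\,\mathbf E\Big\|\sum_j\varepsilon_jY_j\Big\|\le2\sqrt{n\,\mathbf E\|Y\|^2}.$$

**Lemma A.2** (Hoeffding's inequality in moment form [3, Chapter 2]). *There is an absolute constant $C_0$ with the following property. If $Y_1,\dots,Y_k$ are independent and centered, and each takes values in an interval of length 2, then $\|\sum_iu_iY_i\|_{L^r}\le C_0\sqrt r\,\|u\|$ for all $u$ and all $r\ge2$.*

**Lemma A.3.** *For probability measures $P,P'$ and a bounded function $f$,*

$$\mathbf E_Pf-\mathbf E_{P'}f\le\Big(\big(e^{D_2(P\|P')}-1\big)\,\mathbf E_{P'}f^2\Big)^{1/2}.$$

*Proof.* Apply Cauchy–Schwarz to $\mathbf E_{P'}[(dP/dP'-1)f]$. ∎
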